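\documentclass[conference, letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Emax}{E_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Sharp Limits on Feedback Gain in Low-Power Status Update over a Positively Correlated Gilbert-Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much age-optimal scheduling can gain over simple scheduling in the status update system of Yao, Bedewy and Shroff. One update is generated every $K$ slots and is sent, under an average energy constraint, over a positively correlated on/off Gilbert-Elliott channel that is good a fraction $p$ of the time. For the case \emph{without channel sensing}, where only ACK/NACK feedback is available, we prove a closed-form lower bound on the optimal average \emph{age of information} (AoI). It has two consequences. First, consider a blind periodic policy whose period is a multiple of $K$. The optimal policy improves on its energy at equal AoI, or on its AoI at equal energy, by a factor of at most $2-p$. This factor is best possible for every such channel and every $K$. Second, the Greedy baseline of Yao et al.\ is always within a factor of $3$ of the optimal AoI, and within a factor of $2$ if $K=1$. We construct examples showing that neither constant can be lowered. For the case with free \emph{delayed channel sensing}, the energy gain over the periodic policy is at most $1/p^2$, and this value is approached on slowly fading channels.
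\end{abstract}

\section{Introduction}

A battery-powered sensor that reports to a remote destination must keep the destination up to date with few transmissions. Freshness is commonly measured by the \emph{age of information} (AoI), which is the age of the newest update that the destination holds. When the channel fades slowly, the outcome of one transmission carries information about the next, and a scheduler can try to use this information to save energy.

Yao, Bedewy and Shroff \cite{yao} studied this problem for periodically generated updates and a positively correlated Gilbert-Elliott channel. Without channel sensing, they proved that a mixture of two belief-threshold policies is optimal. With delayed channel sensing, they obtained thresholds in the AoI. Their policies are computed by value iteration, and in simulation they outperform a Greedy policy that spends energy as soon as the budget permits. This leaves open how large the advantage of optimal scheduling can be.

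For memoryless channels, the value of feedback is well understood. In \cite{feng}, Feng and Yang consider a sensor that harvests energy at unit rate and whose transmissions succeed independently with probability $p$. Within broad classes of policies, they show that the optimal AoI is $(2-p)/(2p)$ without feedback and $1/(2p)$ with feedback. Thus, for memoryless channels, the constant $2-p$ is due to them. In \cite{zhu}, the authors prove a slotted multi-source version of the no-feedback bound and compare it with the bound under perfect feedback. In \cite{munari}, feedback is studied under a limited number of transmission opportunities. For hidden Gilbert-Elliott channels, the recent work \cite{wang} develops threshold and index policies for many devices, and evaluates them against a lower bound computed by solving a relaxed problem numerically. We are not aware of an earlier sharp bound on the gain from feedback or sensing for this channel.

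However, the memoryless converse does not extend to channels with memory. It rests on the fact that every policy succeeds in a fraction $p$ of its attempts. On a slowly fading channel, a policy that concentrates its attempts after ACKs succeeds in almost all of them, even if $p$ is small. One might therefore expect memory to make feedback much more valuable. This is especially plausible if the gain is measured in energy, because the AoI-energy curve of a slow channel is nearly flat over a wide range. Measuring feedback by the extra power that replaces it goes back to Cover's $2P$ conjecture for Gaussian channels with memory, which Kim disproved \cite{kim}. We show that the analogous statement holds for AoI in the model of \cite{yao}.

Our contributions, all for this model, are as follows. Here $p$ is the steady-state probability of the good state, $K$ is the frame length, and the period of a periodic policy is a multiple of $K$.
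\begin{itemize}
\item Without channel sensing, we give a closed-form lower bound on the AoI of every policy (Theorem \ref{thm:lb}). It implies that the largest gain over periodic transmission, in energy or in AoI, is exactly $2-p$, whatever the channel memory and the frame length (Corollary \ref{cor:gain}). In particular, ACK/NACK feedback saves less than $3$~dB over a periodic policy. The key step is a tradeoff between the number of retries after a NACK and the mean and variance of the time they take (Lemma \ref{lem:retry}).
\item Without channel sensing, no policy improves on the AoI of the Greedy policy by more than a factor of $3$, or by more than a factor of $2$ if $K=1$. Both constants are sharp (Theorem \ref{thm:greedy}).
\item With free delayed channel sensing, the largest energy gain over periodic transmission, among channels with a given $p$, is exactly $1/p^2$ (Theorem \ref{thm:sense} and Corollary \ref{cor:sense}). This exceeds the factor $1/p$ that one would predict from avoiding failed attempts.
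\end{itemize}

Section \ref{sec:model} describes the model, and Section \ref{sec:lag} reduces lower bounds to an inequality for one delivery cycle. Sections \ref{sec:nosense} and \ref{sec:sense} treat the cases without and with sensing. Section \ref{sec:num} evaluates the bounds on an example.

\section{System Model}
\label{sec:model}
We adopt the model of \cite{yao}. Slots $t=1,2,\dots$ are grouped into frames of $K$ slots, and $k_t\in\{1,\dots,K\}$ is the position of slot $t$ in its frame. Frame $l\geq0$ starts in slot $F_l=lK+1$. At that time a new update is generated and any older one is discarded.

\subsection{Channel Model}
The channel state $h_t\in\{0,1\}$ is a stationary Markov chain with transition probabilities $p_{ij}$. A transmission in slot $t$ succeeds if and only if $h_t=1$. Throughout the paper, we assume $0<p_{01}\leq p_{11}<1$. Let
\[
\mu=p_{11}-p_{01},\qquad p=\frac{p_{01}}{1-\mu},\qquad \rho=\frac{1-p}{p}.
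\]
A channel is thus specified by its memory $\mu\in[0,1)$ and by $p=\PP(h_t=1)\in(0,1)$. For real $x>0$, define
\[
b(x)=1-\mu^x,\qquad \psi(x)=\frac{x\mu^x}{1-\mu^x}=\frac{x}{b(x)}-x.
\]
The function $\psi$ is non-increasing, and $x/b(x)$ is increasing. For integer $x$,
\begin{align*}
\PP(h_{t+x}=1\mid h_t=0)&=p\,b(x),\\
\PP(h_{t+x}=0\mid h_t=1)&=(1-p)\,b(x).
\end{align*}

\subsection{Transmission Scheduler and Channel State Information}
In slot $t$ the scheduler either transmits ($u_t=1$), at a cost of one unit of energy, or stays silent ($u_t=0$). An update that has been delivered is not sent again. In case (i), \emph{without channel sensing}, the scheduler learns only the outcomes of its own transmissions. In case (ii), \emph{with delayed channel sensing}, it also learns $h_{t-1}$ before slot $t$, at no cost. Policies may be randomized and history dependent. We make no unichain assumption.

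\subsection{Age of Information}
The AoI starts at $\Delta_1=K$. After a success in slot $t$ we have $\Delta_{t+1}=k_t$, and otherwise $\Delta_{t+1}=\Delta_t+1$. The current update is undelivered exactly when $\Delta_t\geq K$. The average AoI and energy of a policy $\pi$ are
\begin{align*}
\bar A(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\EE[\Delta_t],\\
\bar E(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\EE[u_t].
\end{align*}
For $\Emax\in(0,1]$, let $\bar A^\star(\Emax)$ and $\bar A_s^\star(\Emax)$ be the infimum of $\bar A(\pi)$ subject to $\bar E(\pi)\leq\Emax$ in cases (i) and (ii), respectively. We write $d=1/\Emax$.

Two descriptions of the AoI will be useful. First, let $a_t$ be the number of slots since the last success before slot $t$, with $a_t=t$ if there is none. Then
\begin{equation}
a_t\leq\Delta_t\leq a_t+K-1.\label{eq:a}
\end{equation}
Second, let $F_l+W_l$ be the first slot from $F_l$ onward in which a success occurs. Then
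\[
\Delta_t=k_t-1+K\cdot\#\{l:F_l\leq t\leq F_l+W_l\}.
\]
Summing over $t$ gives, for every constant $w\geq0$,
\begin{align}
\bar A(\pi)&\leq\frac{K+1}{2}+\sup_l\EE[W_l],\label{eq:Wup}\\
\bar A(\pi)&\geq\frac{K+1}{2}+\limsup_{L\to\infty}\frac1L\sum_{l<L}\EE[\min\{W_l,w\}].\label{eq:Wlow}
\end{align}

\subsection{Two Reference Policies}
Let $\delta$ be a multiple of $K$. The \emph{periodic policy} transmits in slots $1,1+\delta,1+2\delta,\dots$ and ignores all feedback. Its average energy is $1/\delta$. In steady state, the run of failures that ends at a given attempt has mean length $\sum_{i\geq0}(1-p)(1-pb(\delta))^i=\rho/b(\delta)$. Hence its average AoI is
\begin{equation}
U(\delta)\triangleq\frac{\delta+1}{2}+\frac{\rho\delta}{b(\delta)}
=\frac12+\frac{(2-p)\delta}{2p}+\rho\psi(\delta).\label{eq:U}
\end{equation}
We use \eqref{eq:U} to define $U$ for all real $\delta>0$. It is strictly increasing, and $U(c\delta)\leq cU(\delta)$ for $c\geq1$.

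\begin{definition}
For a multiple $\delta$ of $K$, let $E^\star(\delta)$ and $E_s^\star(\delta)$ be the infimum of $\bar E(\pi)$ subject to $\bar A(\pi)\leq U(\delta)$ in cases (i) and (ii). The corresponding \emph{energy gains} are
\[
\Gamma(\delta)=\frac{1/\delta}{E^\star(\delta)},\qquad \Gamma_s(\delta)=\frac{1/\delta}{E_s^\star(\delta)}.
\]
\end{definition}

Let $e_t$ be the number of transmissions before slot $t$. The \emph{Greedy policy} $\pi_G$ of \cite{yao} transmits in slot $t$ if and only if $e_t<(t-1)/d$ and $\Delta_t\geq K$. It uses ACKs, but it needs neither sensing nor the channel parameters. By induction,
\begin{equation}
e_{t+1}\leq\lceil (t-1)/d\rceil,\label{eq:cap}
\end{equation}
so $\pi_G$ meets the energy constraint.

\section{Lagrangian Relaxation over One Delivery Cycle}
\label{sec:lag}
A \emph{cycle} starts at time $0$ with $h_0=1$ and follows a deterministic transmission rule until the first success. Frames are disregarded, and the rule must transmit in every slot after some fixed time. Let $X\geq1$ be the time of the success and $N\geq1$ the number of attempts. Both have geometric tails. In case (i), all observations before the success are NACKs, so the rule is simply a bounded sequence of gaps between attempts. In case (ii), the rule may depend on past channel states.

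The next proposition is a version of the standard renewal argument for AoI (see, e.g., \cite{sun}) that applies to arbitrary policies.

\begin{proposition}
\label{prop:cycle}
Fix case (i) or (ii), and let $g,\lambda\geq0$. Suppose that every cycle satisfies
\begin{equation}
\EE\big[X^2/2-gX+\lambda N\big]\geq0.\label{eq:cycle}
\end{equation}
Then, for every $K$, each policy with $\bar E(\pi)\leq1/d$ has $\bar A(\pi)\geq\frac12+g-\lambda/d$.
\end{proposition}
\begin{proof}
Assume $\bar A(\pi)<\infty$, and represent the randomization of $\pi$ by a seed independent of the channel. Fix $T$. Follow $\pi$ through slot $T$ and transmit in every later slot. Let $S$ be the first slot from $T$ onward with a success, and put $r_t=a_t-\frac12-g+\lambda u_t$.

Cut $\{1,\dots,S\}$ after each success. On a piece with $X$ slots and $N$ attempts, the $r_t$ sum to $X^2/2-gX+\lambda N$. For the first piece, this is at least $-g^2/2$. Every other piece follows a success in some slot $s<T$, and it is a cycle once we condition on the seed and on the channel up to $s$. Hence $\EE\sum_{t\leq S}r_t\geq-g^2/2$.

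Given the history up to $T$, the overshoot $S-T$ is stochastically dominated by a geometric variable with parameter $p_{01}$. Also, $a_t\leq a_T+t-T$ for $t>T$. Thus there is a constant $C$, independent of $T$, with
\[
\EE\sum_{t\leq T}r_t\geq-C(1+\EE[a_T]).
\]
Since $\bar A(\pi)<\infty$, $\EE[a_T]$ is bounded along some sequence $T\to\infty$. Dividing by $T$ along this sequence and using \eqref{eq:a} gives $\bar A(\pi)+\lambda\bar E(\pi)\geq\frac12+g$.
\end{proof}

When $\mu>0$, we verify \eqref{eq:cycle} in \emph{normalized time}. That is, we multiply all durations, including $d$, $g$ and the values of $\psi$, by $\ln(1/\mu)$, and we multiply $\lambda$ by $\ln^2(1/\mu)$. This preserves \eqref{eq:cycle}, and $g-\lambda/d$ scales as a duration. In normalized time,
\[
b(x)=1-e^{-x},\qquad\psi(x)=\frac{x}{e^x-1}.
\]

\begin{lemma}
\label{lem:psi}
In normalized time, for all $x>0$:

\noindent(a) $\psi(x)\leq1-x/2+x^2/12$;

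\noindent(b) $\psi(x)(\psi(x)+x)\leq(1+x^2/12)^{-1}\leq1$;

\noindent(c) $x\psi(x)\leq2/3$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:psi}.
\end{proof}

\section{Limits of Scheduling without Channel Sensing}
\label{sec:nosense}
In this section, we bound the optimal AoI from below and then compare it with the two reference policies.

\subsection{Lower Bound on the Optimal Average AoI}
\subsubsection{Main results}
The following bound holds at every energy level.

\begin{theorem}
\label{thm:lb}
Without channel sensing, for every $p\in(0,1)$, $\mu\in[0,1)$, $K\geq1$ and $\Emax=1/d\in(0,1]$,
\begin{equation}
\bar A^\star(\Emax)\geq\frac12+\frac{d}{2p}+\rho\,\psi\Big(\frac d2\Big)\geq U\Big(\frac{d}{2-p}\Big).\label{eq:lb}
\end{equation}
Moreover, for fixed $p$, $\mu$ and $K$, we have $\bar A^\star(1/d)/d\to1/(2p)$ as $d\to\infty$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
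\end{proof}

The last term in \eqref{eq:lb} is the AoI formula of the periodic policy at energy $(2-p)\Emax$. This identifies the gain from feedback exactly.

\begin{corollary}
\label{cor:gain}
For every $p\in(0,1)$, $\mu\in[0,1)$ and $K\geq1$, with $\delta$ ranging over the multiples of $K$,
\[
\sup_\delta\Gamma(\delta)=\sup_\delta\frac{U(\delta)}{\bar A^\star(1/\delta)}=2-p.
\]
\end{corollary}
\begin{proof}
Suppose $\bar A(\pi)\leq U(\delta)$ and $\bar E(\pi)\leq1/d$. Since $U$ is strictly increasing, \eqref{eq:lb} gives $d\leq(2-p)\delta$. Thus $\Gamma(\delta)\leq2-p$. Also,
\[
U(\delta)\leq(2-p)\,U\Big(\frac{\delta}{2-p}\Big)\leq(2-p)\,\bar A^\star(1/\delta).
\]
Conversely, for fixed $c>0$ and $\delta\to\infty$, we have $U(\delta)\sim(2-p)\delta/(2p)$ and $\bar A^\star(1/(c\delta))\sim c\delta/(2p)$. Taking $c=1$ settles the second supremum. Taking any $c<2-p$ shows that $\Gamma(\delta)\geq c$ for large $\delta$.
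\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lb}}
\label{sec:proof}
The proof has three steps. We first bound the cost of recovering from a NACK, then optimize over the first attempt of a cycle, and finally give a policy that matches the bound at low energy. In the first two steps, $\mu>0$ and time is normalized.

\emph{Step (1): Recovery from a NACK.} After a failed attempt, suppose that further attempts are made with gaps $x_1,x_2,\dots$, bounded above and bounded away from zero. Given that the earlier ones fail, the $i$-th succeeds with probability $pb(x_i)$. Let $M$ be the index of the first success, and let $Y=x_1+\dots+x_M$.

\begin{lemma}
\label{lem:retry}
For every such sequence and every $d>0$,
\[
p^2\Var(Y)+2p\,(p\EE[Y]-1)+d^2p\,\EE[M]\geq\big(d+\psi(d/2)\big)^2.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:retry}.
\end{proof}

\emph{Step (2): The cycle inequality.} Put
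\[
\phi=\psi(d/2),\qquad g=\frac dp+\rho\phi,\qquad\lambda=\frac{d^2}{2p}.
\]
Consider a cycle whose first attempt is at time $\tau$. This attempt fails with probability $(1-p)b(\tau)$. Hence twice the left side of \eqref{eq:cycle} equals $Q+(1-p)b(\tau)V$, where
\begin{align*}
Q&=\tau^2-2g\tau+d^2/p,\\
V&=2(\tau-g)\EE[Y]+\EE[Y^2]+(d^2/p)\EE[M].
\end{align*}
Since $1/b(\tau)=1+\psi(\tau)/\tau$, we must show that
\begin{equation}
Q+(1-p)V+\psi(\tau)\,Q/\tau\geq0.\label{eq:goal}
\end{equation}
Let $\eta=p\EE[Y]$ and $s=g-\tau$. By Lemma \ref{lem:retry},
\begin{align}
p^2V&\geq\eta^2-2p(s+1)\eta+2p+(d+\phi)^2\notag\\
&\geq-p^2(s+1)^2+2p+(d+\phi)^2.\label{eq:V}
\end{align}
We have $Q=s^2-g^2+d^2/p$, and direct expansion gives
\begin{align*}
s^2-(1-p)(s+1)^2&=p(s-\rho)^2-\rho,\\
\frac{d^2}{p}+\frac{(1-p)(d+\phi)^2}{p^2}-g^2&=\rho\phi^2.
\end{align*}
Together with \eqref{eq:V}, these identities yield
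\begin{equation}
Q+(1-p)V\geq-\rho+2\rho+\rho\phi^2=\rho(1+\phi^2).\label{eq:first}
\end{equation}
On the other hand,
\begin{equation}
Q=\frac{(\tau-d)^2}{p}-\rho\tau(\tau+2\phi)\geq-\rho\tau(\tau+2\phi).\label{eq:second}
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, the left side of \eqref{eq:goal} is at least
\[
\rho\Big[\big(\phi-\psi(\tau)\big)^2+1-\psi(\tau)\big(\psi(\tau)+\tau\big)\Big],
\]
which is non-negative by Lemma \ref{lem:psi}(b). This proves \eqref{eq:cycle} for $\mu>0$.

If $\mu=0$, use the same $g$ and $\lambda$ in the original time, where $\phi=0$. Then $\EE[N]=1/p$ and $X^2/2-gX\geq-g^2/2=-\lambda/p$, so \eqref{eq:cycle} holds again. In both cases, Proposition \ref{prop:cycle} gives the first inequality in \eqref{eq:lb}. The second follows from \eqref{eq:U}, because $\psi$ is non-increasing.

\emph{Step (3): Low energy.} Let $\tau$ and $x$ be multiples of $K$. The \emph{wait-and-retry} policy transmits in slot $1$, and then $\tau$ slots after each ACK and $x$ slots after each NACK. All its attempts are at frame starts, so $\Delta_t=a_t$ after the first success. Its cycles are i.i.d., with $X=\tau+x(N-1)$ and $\EE[N]=1+\rho b(\tau)/b(x)$. By the renewal-reward theorem,
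\begin{equation}
\bar A=\frac12+\frac{\EE[X^2]}{2\EE[X]},\qquad\bar E=\frac{\EE[N]}{\EE[X]}.\label{eq:wr}
\end{equation}
Take $x=K\lceil\sqrt\tau\rceil$ and let $\tau\to\infty$. Each attempt succeeds with probability at least $p_{01}$, so $\EE[N^2]$ stays bounded. Hence $\bar A\sim\tau/2$ and $\bar E\sim1/(p\tau)$. For any $\epsilon>0$, the choice $\tau\sim(1+\epsilon)d/p$ is therefore feasible for large $d$, and it gives $\bar A\sim(1+\epsilon)d/(2p)$. With \eqref{eq:lb}, this proves the limit. \hfill$\square$

\subsection{Comparison with the Greedy Policy}
The Greedy policy is defined for every budget, and its attempts need not be aligned with the frames. Theorem \ref{thm:lb} is strong enough to determine its worst case.

\begin{theorem}
\label{thm:greedy}
Let $\bar A^\star=\bar A^\star(\Emax)$ be the optimal AoI without channel sensing.

\noindent(a) For every $p\in(0,1)$, $\mu\in[0,1)$, $K\geq1$ and $\Emax\in(0,1]$,
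\[
\bar A(\pi_G)\leq2\bar A^\star+\frac{K-1}{2}\leq3\bar A^\star-1.
\]
\noindent(b) The supremum of $\bar A(\pi_G)/\bar A^\star$ over all these parameters is $3$. With $K=1$, it is $2$.
\end{theorem}
\begin{proof}
Let $t_j=\lfloor jd\rfloor+2$ for $j\geq0$. By \eqref{eq:cap}, $e_{t_j}\leq j<(t_j-1)/d$. Thus $\pi_G$ transmits in slot $t_j$ whenever the current update is undelivered.

Fix a frame $l$, and let $J$ be the least $j\geq0$ with $jd\geq F_l-2$. Then $t_J\geq F_l$ and $Jd+2-F_l\leq d$. Let $I$ be the least $i\geq0$ such that the channel is good in slot $t_{J+i}$. Some success occurs in the slots $F_l,\dots,t_{J+I}$, so $W_l\leq d+Id$.

Consecutive slots $t_j$ are at least $\lfloor d\rfloor\geq d/2$ apart. Hence $\PP(I>i)\leq(1-p)(1-pb(d/2))^i$, which gives $\EE[I]\leq\rho/b(d/2)$. By Theorem \ref{thm:lb},
\[
\EE[W_l]\leq d+\frac{\rho d}{b(d/2)}=\frac dp+2\rho\psi(d/2)\leq2\bar A^\star-1.
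\]
The first inequality in (a) now follows from \eqref{eq:Wup}. The second holds because $\bar A^\star\geq(K+1)/2$ by \eqref{eq:Wlow}. Part (b) is proved in Appendix \ref{app:greedy}.
\end{proof}

In the example for the factor $3$, the budget suffices to deliver almost every update early in its frame, provided that retries are spaced further apart than the length of a fade. The Greedy policy instead spends its saved energy in consecutive slots of a single fade, and must then wait for new energy.

\section{Limits of Scheduling with Delayed Channel Sensing}
\label{sec:sense}
Sensing lets the scheduler avoid bad slots, which suggests a gain of at most $1/p$. However, it also reveals when a fade ends, whereas a scheduler without sensing must pay for frequent probes to find this out. The exact limit is $1/p^2$.

\begin{theorem}
\label{thm:sense}
Consider delayed channel sensing, and let $p\in(0,1)$ and $K\geq1$.

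\noindent(a) For every $\mu\in[0,1)$ and $\Emax=1/d\in(0,1]$,
\[
\bar A_s^\star(\Emax)\geq U(p^2d).
\]
\noindent(b) For every $c<1/p^2$, there are $\mu\in(0,1)$ and a multiple $\delta$ of $K$ with $\Gamma_s(\delta)>c$.
\end{theorem}
\begin{proof}
If $\mu=0$, then \eqref{eq:cycle} holds with $g=d$ and $\lambda=d^2/2$, since $N\geq1$. This gives $\bar A_s^\star\geq(1+d)/2\geq U(p^2d)$, because $p(2-p)\leq1$.

Let $\mu>0$, and use normalized time. The channel can be realized by sampling, at the multiples of $\ln(1/\mu)$, a continuous-time chain $h(s)$ that jumps from $0$ to $1$ at rate $p$ and from $1$ to $0$ at rate $1-p$. The length $X$ of a cycle is a stopping time with $h(0)=h(X)=1$. Dynkin's formula, applied to $h(s)$ and to $sh(s)$, gives
\begin{align*}
\EE\int_0^Xh(s)\,ds&=p\EE[X],\\
\EE\int_0^Xsh(s)\,ds&=\frac p2\EE[X^2]-(1-p)\EE[X].
\end{align*}
Let $G=pd$ and $g=G+\rho$. Since $\EE[h(s)]=1-(1-p)b(s)$,
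\begin{align*}
\EE[X^2/2-gX]&=\frac1p\,\EE\int_0^X(s-G)h(s)\,ds\\
&\geq-\frac1p\int_0^G(G-s)\EE[h(s)]\,ds\\
&=-\frac{G^2}{2p}+\rho\,\chi(G),
\end{align*}
where $\chi(G)=\int_0^G(G-s)b(s)\,ds$. As $N\geq1$, inequality \eqref{eq:cycle} holds with $\lambda=G^2/(2p)-\rho\chi(G)\geq0$.

Put $\delta=p^2d\leq G$. The ratio $\chi(x)/x^2=\int_0^1(1-r)b(xr)\,dr$ increases with $x$, so $\chi(G)\geq\chi(\delta)/p^2$. Therefore
\[
\frac{\chi(G)}{d}\geq\frac{\chi(\delta)}{\delta}=\frac\delta2-1+\frac{1}{\psi(\delta)+\delta}\geq\frac\delta2-1+\psi(\delta),
\]
where the last step is Lemma \ref{lem:psi}(b). It follows that
\[
g-\frac\lambda d=\frac{\delta}{2p}+\rho+\frac{\rho\chi(G)}{d}\geq\frac{(2-p)\delta}{2p}+\rho\psi(\delta).
\]
Returning to the original time, Proposition \ref{prop:cycle} and \eqref{eq:U} give (a). Part (b) is proved in Appendix \ref{app:sense}.
\end{proof}

We can now compare the two cases with each other.

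\begin{corollary}
\label{cor:sense}
Fix $p\in(0,1)$ and $K\geq1$. With suprema over $\mu\in[0,1)$ and multiples $\delta$ of $K$, we have $\sup\Gamma_s(\delta)=1/p^2$ and
\[
\frac{1}{(2-p)p^2}\leq\sup\frac{E^\star(\delta)}{E_s^\star(\delta)}\leq\frac{1}{p^2}.
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:sense}(a) and the monotonicity of $U$ give $\Gamma_s\leq1/p^2$, and Theorem \ref{thm:sense}(b) shows that this is the supremum. The second claim follows because $E^\star/E_s^\star=\Gamma_s/\Gamma$ and $1\leq\Gamma\leq2-p$.
\end{proof}

\section{Numerical Example}
\label{sec:num}
The comparison with the Greedy policy in \cite{yao} uses $K=3$, $p_{11}=0.7$ and $p_{01}=0.3$, so that $p=0.5$ and $\mu=0.4$. Table \ref{tab} evaluates our formulas for this setting. The optimal AoI without sensing lies between the two rows. By Corollary \ref{cor:gain}, no such policy saves more than a factor of $1.5$ ($1.76$~dB) in energy over a periodic policy.

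To indicate how tight the bound is, take the wait-and-retry policy with $\tau=18$ and $x=3$. By \eqref{eq:wr}, it has $\bar E\approx0.0975$ and $\bar A\approx11.6$. At this energy, the bound \eqref{eq:lb} is about $10.8$.

\begin{table}[h]
\centering
\caption{Average AoI for $K=3$, $p_{11}=0.7$, $p_{01}=0.3$}
\label{tab}
\begin{tabular}{lcccc}
\hline
$\Emax$ & $1/3$ & $1/6$ & $1/9$ & $1/12$\\
\hline
Periodic policy \eqref{eq:U} & 5.205 & 9.525 & 14.002 & 18.500\\
First bound in \eqref{eq:lb} & 4.008 & 6.705 & 9.574 & 12.525\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined the largest gains from age-optimal scheduling over a positively correlated on/off Gilbert-Elliott channel. Relative to periodic transmission at frame starts, ACK/NACK feedback gains at most a factor of $2-p$ in energy or AoI, regardless of the channel memory. Free delayed sensing gains at most a factor of $1/p^2$ in energy. Without sensing, the optimal policy improves on the AoI of the Greedy policy by at most a factor of $3$. Each constant is best possible. Our proofs use the two-state structure and the positive correlation, and we make no claim for other channels.

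\appendices
\section{Proof of Lemma \ref{lem:psi}}
\label{app:psi}
Let $z=x/2$. Then $\psi(x)=z\coth z-z$ and $\psi(x)(\psi(x)+x)=z^2/\sinh^2z$. Comparing Taylor coefficients gives $z\cosh z\leq(1+z^2/3)\sinh z$ and $\sinh^2z\geq z^2(1+z^2/3)$. These inequalities are (a) and (b).

For (c), use the tangent bounds $x^2\geq3x-\frac94$ and $x^3\geq\frac{27}{4}(x-1)$, valid for $x>0$:
\begin{align*}
\frac{1}{x\psi(x)}&\geq\frac1x+\frac12+\frac x6+\frac{x^2}{24}+\frac{x^3}{120}\\
&\geq\frac1x+\frac x3+\frac{7}{20}\geq\frac{2}{\sqrt3}+\frac7{20}>\frac32.
\end{align*}

\section{Proof of Lemma \ref{lem:retry}}
\label{app:retry}
Write $b_i=b(x_i)$, $f_i=pb_i$ and $y_i=x_i/b_i$. Let $R_i=\PP(M\geq i)$ and $Z_i=\sum_{j<i}f_j$. The $R_i$ decay geometrically, so all sums below converge absolutely. Since $\PP(M=i)=R_if_i$, every bounded sequence $(v_i)$ satisfies
\begin{equation}
\EE\sum_{i\leq M}v_i=\sum_iR_iv_i=\EE[v_M/f_M].\label{eq:wald}
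\end{equation}
In particular, $p\EE[Y]=\EE[y_M]$ and $\nu\triangleq p\EE[M]=\EE[1/b_M]\geq1$. Define
\[
\Lambda=p^2\Var(Y)+2p(p\EE[Y]-1).
\]
We must show that $\Lambda+d^2\nu\geq(d+\psi(d/2))^2$.

\emph{Step (1): A covariance bound.} Let $H=\sum_{i\leq M}f_i=Z_M+f_M$. By \eqref{eq:wald}, $\EE[H]=1$. The same identity for the sequence started at index $i$ gives $\EE[H\mid M\geq i]=Z_i+1$. Hence $\Cov(\mathbf 1_{\{M\geq i\}},H)=R_iZ_i$, and so
\[
\Cov\Big(\sum_{i\leq M}v_i,\,H\Big)=\EE[Z_Mv_M/f_M].
\]
Thus $\Cov(pY,H)=\EE[Z_My_M]$ and $\Var(H)=\EE[Z_M]=1-\EE[f_M]$. From $\Var(pY-H)\geq0$ we get $p^2\Var(Y)\geq\EE[Z_M(2y_M-1)]$. Consequently,
\begin{equation}
\Lambda\geq1+\EE\big[2(y_M-1)(Z_M+p)-f_M\big].\label{eq:L1}
\end{equation}
Since $y_i=-\ln(1-b_i)/b_i$ and $2/(k+1)\geq(2/3)^{k-1}$ for integers $k\geq1$,
\[
2(y_i-1)=\sum_{k\geq1}\frac{2b_i^k}{k+1}\geq\frac{1}{1/b_i-2/3}.
\]
Substitute this into \eqref{eq:L1}, use $f_M/b_M=p$, and apply the Cauchy-Schwarz inequality. With $c_i=\sqrt{Z_i+2f_i/3}$, we obtain
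\begin{equation}
\Lambda\geq1+\EE\Big[\frac{c_M^2}{1/b_M-2/3}\Big]\geq1+\frac{(\EE[c_M])^2}{\nu-2/3}.\label{eq:L2}
\end{equation}

\emph{Step (2): We show that $\EE[c_M]\geq4/5$.} Let $\alpha_i=\sqrt{Z_i+2/3}$ and
\[
\epsilon_i=\alpha_i-f_ic_i-(1-f_i)\alpha_{i+1}.
\]
Since $R_{i+1}=R_i(1-f_i)$, telescoping gives
\begin{equation}
\EE[c_M]=\alpha_1-\sum_iR_i\epsilon_i.\label{eq:tel}
\end{equation}
From $\alpha_i^2-c_i^2=\frac23(1-f_i)$ and $\alpha_{i+1}^2-\alpha_i^2=f_i$, we get
\[
\epsilon_i=f_i(1-f_i)\,\frac{2\alpha_{i+1}-\alpha_i-3c_i}{3(\alpha_i+c_i)(\alpha_i+\alpha_{i+1})}.
\]
The denominator is at least $6\alpha_1^2=4$. Put $z=\sqrt{Z_{i+1}}$. Since $\alpha_i\geq\alpha_1$ and $c_i\geq\alpha_1z$, the numerator is at most
\[
\alpha_1\big(\sqrt{4+6z^2}-1-3z\big).
\]
The function in parentheses is convex and decreasing. It equals $1$ at $z=0$ and vanishes at $z_0=\sqrt2-1$. It is therefore at most $(1-z/z_0)^+$, and
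\[
\epsilon_i\leq\frac{\alpha_1f_i}{4}\Big(1-\frac{\sqrt{Z_{i+1}}}{z_0}\Big)^{+}
\leq\frac{\alpha_1}{4}\int_{Z_i}^{Z_{i+1}}\!\Big(1-\frac{\sqrt s}{z_0}\Big)^{+}ds.
\]
The integral over $[0,\infty)$ equals $z_0^2/3$. By \eqref{eq:tel} and $R_i\leq1$,
\[
\EE[c_M]\geq\sqrt{\tfrac23}\,\Big(1-\frac{z_0^2}{12}\Big)=0.804\ldots>\frac45.
\]

\emph{Step (3): Optimization over $\nu$.} By \eqref{eq:L2} and Step (2),
\begin{equation}
\Lambda+d^2\nu\geq1+\frac{16/25}{\nu-2/3}+d^2\nu.\label{eq:L3}
\end{equation}

\emph{Case 1: $d\leq12/5$.} By the AM-GM inequality, the right side of \eqref{eq:L3} is at least $1+\frac85d+\frac23d^2\geq(1+\frac45d)^2$. By Lemma \ref{lem:psi}(a), $\psi(d/2)\leq1-\frac d4+\frac{d^2}{48}\leq1-\frac d5$. Hence $d+\psi(d/2)\leq1+\frac45d$, as required.

\emph{Case 2: $d\geq12/5$.} The right side of \eqref{eq:L3} is now non-decreasing in $\nu\geq1$, so it is at least $d^2+2.92$. Let $x=d/2\geq6/5$. By Lemma \ref{lem:psi}(b) and (c),
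\begin{align*}
(d+\psi(x))^2-d^2&=\psi(x)(\psi(x)+x)+3x\psi(x)\\
&\leq\frac{1}{1.12}+2<2.92.
\end{align*}
This completes the proof.

\section{Proof of Theorem \ref{thm:greedy}(b)}
\label{app:greedy}
Part (a) gives both upper bounds. If $K=1$ and $d$ is an integer, then $\pi_G$ transmits exactly in the slots $t_j$, so $\bar A(\pi_G)=U(d)$. By Corollary \ref{cor:gain}, the supremum of the ratio over such $d$ is $2-p$, which tends to $2$ as $p\to0$.

For the factor $3$, fix an integer $n\geq3$. For a large integer $D$, set
\[
p=\frac{1}{n-1},\quad\mu=1-D^{-2},\quad d=D^4,\quad K=nd.
\]
Then $\rho=n-2$, $p_{00}=1-pD^{-2}$, $F_l=lnd+1$ and $t_j=jd+2$.

\emph{Step (1): An upper bound on $\bar A^\star$.} Let $x=D^3$, which divides $K$. Consider the policy that transmits in the slots $t\equiv1\pmod x$ whenever $\Delta_t\geq K$. Counting from any frame start, the mean number of failures before the first success is $\rho/b(x)$. Since $b(x)\geq1-e^{-D}$, the mean energy per frame is at most $1+\rho/b(x)\leq n$ for large $D$. The policy is then feasible. Also, $\EE[W_l]=\rho x/b(x)=o(d)$. By \eqref{eq:Wup},
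\begin{equation}
\limsup_{D\to\infty}\bar A^\star/d\leq n/2.\label{eq:opt}
\end{equation}

\emph{Step (2): A lower bound on $\bar A(\pi_G)$.} Let $B_l$ be the event that the channel is bad in all of the slots $F_l,\dots,F_l+D$. Then $\PP(B_l)=(1-p)p_{00}^D$. Let $C_l$ be the event that $\pi_G$ transmits in all of the slots $F_l+1,\dots,F_l+D$. By \eqref{eq:cap}, the first $L$ frames contain at most $Ln$ transmissions. Hence
\begin{equation}
\frac1L\sum_{l<L}\PP(C_l)\leq\frac nD.\label{eq:C}
\end{equation}

On $B_l\setminus C_l$, the policy is silent in some slot $t\in\{F_l+1,\dots,F_l+D\}$ although $\Delta_t\geq K$. Therefore $e_t\geq(t-1)/d>ln$, that is, $e_t\geq ln+1$. The budget then forbids any transmission before slot $t_{ln+1}$. The policy transmits in that slot, after which the budget forbids any transmission before $t_{ln+2}$, and so on until the first success. Thus, on $B_l\setminus C_l$, if the channel is bad in the slots $t_{ln+1},\dots,t_{ln+i-1}$, then $W_l\geq t_{ln+i}-F_l\geq id$.

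Given a bad slot, any later slot is bad with probability at least $1-p$. By the Markov property, for $i\geq1$,
\[
\PP(W_l\geq id)\geq p_{00}^D(1-p)^i-\PP(C_l).
\]
For a fixed integer $m$, apply \eqref{eq:Wlow} with $w=md$, together with \eqref{eq:C}:
\[
\frac{\bar A(\pi_G)}{d}\geq\frac n2+p_{00}^D\sum_{i=1}^m(1-p)^i-\frac{mn}{D}.
\]
Let $D\to\infty$, so that $p_{00}^D\to1$, and then let $m\to\infty$. The right side tends to $n/2+\rho$. By \eqref{eq:opt},
\[
\liminf_{D\to\infty}\frac{\bar A(\pi_G)}{\bar A^\star}\geq\frac{n/2+n-2}{n/2}=3-\frac4n.
\]
Since $n$ is arbitrary, the supremum is $3$.

\section{Proof of Theorem \ref{thm:sense}(b)}
\label{app:sense}
Fix an integer $\tau\geq K$. Let $\pi$ transmit in slot $t$ if and only if $h_{t-1}=1$ and $a_t\geq\tau$. By \eqref{eq:a}, it sends only undelivered updates. Put $\xi_t=a_{t+1}-1$, which equals $0$ if slot $t$ is a success and $\xi_{t-1}+1$ otherwise. The Markov chain $(\xi_t,h_t)$ regenerates at each success, and its cycle length has a geometric tail. Long-run averages therefore equal steady-state means, which are finite.

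In steady state, let $m_i=\EE[\xi_t\mathbf 1_{\{h_t=i\}}]$, and let $\sigma$ be the probability of a success in a slot. No success occurs in a bad slot, so $m_0=1-p+p_{00}m_0+p_{10}m_1$. That is,
\begin{equation}
p_{01}m_0=1-p+p_{10}m_1.\label{eq:m0}
\end{equation}
Since $p_{10}/p_{01}=\rho$ and $U(1)=1+(1-p)/p_{01}$, it follows from \eqref{eq:a} that
\begin{equation}
\bar A(\pi)\leq K+m_0+m_1=U(1)+K-1+m_1/p.\label{eq:As}
\end{equation}

To bound $m_1$, we split according to $h_{t-1}$. By \eqref{eq:m0}, the event $\{h_{t-1}=0,h_t=1\}$ contributes $p_{01}(m_0+1-p)\leq2+p_{10}m_1$. On the event $\{h_{t-1}=h_t=1\}$ we have $\xi_t\leq\tau-1$, and each value of $\xi_t$ occurs at most once per cycle. This event therefore contributes at most $\sigma\tau^2/2$. Hence
\begin{equation}
p_{11}m_1\leq2+\sigma\tau^2/2.\label{eq:m1}
\end{equation}
Every cycle has at least $\tau$ slots, and its first $\tau$ slots are all good with probability $p_{11}^\tau$. Counting good slots gives $p\geq\sigma\tau p_{11}^\tau$. Also, each attempt succeeds with probability $p_{11}$, so $\bar E(\pi)=\sigma/p_{11}$.

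Now let $\mu\to1$ with $p$ and $\tau$ fixed, so that $p_{11}\to1$. By \eqref{eq:As} and \eqref{eq:m1},
\begin{align*}
\limsup_{\mu\to1}\bar E(\pi)&\leq\frac p\tau,\\
\limsup_{\mu\to1}\big(\bar A(\pi)-U(1)\big)&\leq K-1+\frac2p+\frac\tau2.
\end{align*}
For fixed $\delta$, we have $\delta/b(\delta)-1/b(1)\to(\delta-1)/2$, and so $U(\delta)-U(1)\to(\delta-1)/(2p)$. Let $\delta$ be the least multiple of $K$ with
\[
\frac{\delta-1}{2p}\geq K+\frac2p+\frac\tau2.
\]
Then $\bar A(\pi)\leq U(\delta)$ for all $\mu$ close to $1$, and hence $\liminf_{\mu\to1}\Gamma_s(\delta)\geq\tau/(p\delta)$. Since $\delta=p\tau+O(1)$ as $\tau\to\infty$, this lower bound tends to $1/p^2$.

\begin{thebibliography}{9}
\bibitem{yao}
G.~Yao, A.~M. Bedewy, and N.~B. Shroff, ``Age-optimal low-power status update over time-correlated fading channel,'' arXiv:2012.02958, 2020.
\bibitem{feng}
S.~Feng and J.~Yang, ``Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback,'' arXiv:1808.05141, 2018.
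\bibitem{zhu}
Y.~Zhu, Y.-H. Lo, Y.~Lin, and Y.~Zhang, ``Age of information for constrained scheduling with imperfect feedback,'' arXiv:2512.02332, 2025.
\bibitem{munari}
A.~Munari and L.~Badia, ``The role of feedback in AoI optimization under limited transmission opportunities,'' arXiv:2208.14128, 2022.
\bibitem{wang}
X.~Wang, S.~Gan, Y.~Huang, X.~Zhao, C.~Xu, and X.~Chen, ``Partially observable restless bandits for age-optimal scheduling over Markov channels,'' arXiv:2605.21016, 2026.
\bibitem{kim}
Y.-H. Kim, ``A counterexample to Cover's $2P$ conjecture on Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.
\bibitem{sun}
Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, 2017.
\end{thebibliography}
\end{document}
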